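# Synchronization of weakly coupled input-feedforward passive agents: a proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissimilar dynamical systems can often be brought to a common output by the linear consensus protocol. Proskurnikov and Mazo (2017) proved this for input-feedforward passive agents on a strongly connected graph, provided that each agent's passivity index times its weighted in-degree is below $1/2$. Solutions that exist for all time then synchronize in the $L_2$ sense. For regular dynamics with radially unbounded storage functions, all solutions are bounded and synchronize asymptotically. Their proof builds a Lyapunov function from the positive left null vector of the Laplacian. We give a short self-contained proof of the full theorem that uses neither spectral theory nor a Lyapunov function for the network. Weak coupling makes a certain signal of each agent a convex combination of outputs, and it remains to look at the output of largest energy. The companion theorem on reference tracking follows, under weaker conditions on the graph and the gains, by adding one node with zero output.

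## 1. Introduction

A weighted average cannot exceed the largest of the numbers averaged. This fact accounts for much of the theory of consensus among single integrators (Olfati-Saber et al., 2007). For agents with richer dynamics it seems to be of little use, since their outputs overshoot and leave the convex hull of the initial values.

Networks of such agents are usually studied through energy. Heterogeneous *passive* agents are synchronized by the linear consensus protocol on any strongly connected graph (Hatanaka et al., 2015). Qu and Simaan (2014) allowed a shortage of passivity, expressed by the condition of *input-feedforward passivity* (IFP). Proskurnikov and Mazo (2017), cited below as [PM], obtained a local criterion for IFP agents on a strongly connected graph: $\alpha_id_i<1/2$, where $\alpha_i$ is the passivity index of agent $i$ and $d_i$ is its weighted in-degree. Later work treats gain design by semidefinite programming (Li et al., 2019), feedforward compensators (Li et al., 2021), nonlinear consensus on digraphs (Yue and Zelazo, 2025) and noisy undirected networks (Su et al., 2026).

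The proof in [PM] weights the storage functions by a strictly positive left null vector of the Laplacian, whose existence is a fact of Perron–Frobenius theory. An identity for these weights is quoted from Hatanaka et al. (2015). It is then combined with the Cauchy–Schwarz inequality and a cited lower bound for a quadratic form on the graph. Reference tracking needs, in addition, a loop transformation and a second pass through the argument. We know of no earlier proof of this criterion on general strongly connected graphs that avoids the null vector.

In this paper we show that the elementary fact about averages is enough, if it is applied to the *energies* of the outputs. The IFP inequality compares the energy of the output $y_i$ with that of $y_i+2\alpha_iu_i$. Under weak coupling, the latter signal is a convex combination of the outputs. We iterate the resulting averaging inequality $N$ times, where $N$ is the number of agents, and read it at the largest energy. This bounds all storage functions and all disagreements at once.

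The ingredients are known separately. Passing from passivity to a comparison of energies is the scattering transformation (Desoer and Vidyasagar, 1975), and a related unit-gain argument for linear agreement protocols is due to Lee and Spong (2006). Our stochastic matrix is the usual discrete-time consensus matrix (Olfati-Saber et al., 2007), with a separate step size for each agent. Our use of it is a quantitative form of the maximum principle for finite Markov chains. The closest method is that of averaging inequalities (Proskurnikov et al., 2020), which serves to analyze discrete-time algorithms such as that of Fullmer and Morse (2018). The contribution here is to combine these ideas into a proof of the IFP criterion.

## 2. Preliminaries

This section fixes the notation for graphs and recalls the IFP property.

### 2.1 Graphs and stochastic matrices

Let $A=(a_{ij})$ be a nonnegative $N\times N$ matrix with zero diagonal. Its graph $\mathcal G[A]$ has nodes $1,\dots,N$ and an arc from $j$ to $i$ whenever $a_{ij}>0$. The *in-degree* of node $i$ is $d_i=\sum_ja_{ij}$. The graph is *strongly connected* if every node can be reached from every other by a directed walk. A shortest such walk has at most $N-1$ arcs.

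A nonnegative matrix is *stochastic* if each row sums to $1$. Its powers are then stochastic as well. Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $|\cdot|$ is the Euclidean norm.

### 2.2 Input-feedforward passivity

Consider a system with state $x$, input $u\in\mathbb R^m$ and output $y\in\mathbb R^m$. As usual, inputs and outputs are locally square integrable. Remark 3 in the Appendix shows that this convention costs no generality.

**Definition 1.** The system is IFP($\alpha$), where $\alpha\in\mathbb R$, if there is a *storage function* $V\ge0$ such that every solution defined on $[0,T]$ satisfies

$$V(x(T))-V(x(0))\le\int_0^T\big(y^\top u+\alpha|u|^2\big)\,dt.\tag{1}$$

It is *incrementally* IFP($\alpha$) if (1) holds with $(x,u,y)$ replaced by the difference of any two solutions.

Passivity is the case $\alpha=0$. A storage function is *radially unbounded* if $V(x)\to\infty$ as $|x|\to\infty$.

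## 3. Main Results: Synchronization of IFP Agents by Averaging

The network consists of the agents

$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad i=1,\dots,N,\tag{2}$$

where $x_i\in\mathbb R^{n_i}$ and $u_i,y_i\in\mathbb R^m$.

**Definition 2.** A solution on $[0,\infty)$ is *output $L_2$-synchronized* if $y_i-y_j\in L_2[0,\infty)$ for all $i,j$. It is *output synchronized* if $y_i(t)-y_j(t)\to0$ as $t\to\infty$ for all $i,j$.

The following well-known fact leads from the first property to the second (Tao, 1997; see also Farkas and Wegner, 2016).

**Proposition 1.** *A Lipschitz function $\xi\in L_2[0,\infty)$ tends to zero at infinity.*

All proofs are collected in the Appendix.

### 3.1 Synchronization without a reference signal

The agents are first coupled by the protocol

$$u_i=\sum_{j}a_{ij}(y_j-y_i).\tag{3}$$

The next statement is the main theorem of [PM] (Theorem 6 there).

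**Theorem 1.** *Let agent $i$ be IFP($\alpha_i$) with storage function $V_i\ge0$, let $\mathcal G[A]$ be strongly connected, and let*

$$\alpha_id_i<1/2\qquad\text{for all } i.\tag{4}$$

1. *Every solution of (2), (3) defined on $[0,\infty)$ is output $L_2$-synchronized.*
2. *Suppose also that each $V_i$ is radially unbounded, each $f_i$ is continuous and each $h_i$ is $C^1$. Then every solution of (2), (3) extends to $[0,\infty)$, is bounded and is output synchronized.*

**Remark 1.** The constant $1/2$ comes from the formula

$$y_i+2\alpha_iu_i=(1-2\alpha_id_i)\,y_i+\sum_j2\alpha_ia_{ij}\,y_j.\tag{5}$$

For $\alpha_i>0$, condition (4) says exactly that (5) is a convex combination in which $y_i$ has positive weight.

**Remark 2.** That weight cannot be allowed to vanish in general. The scalar system $\dot y=-y-u/2$ is IFP($1/2$) with $V=y^2$, because $yu+u^2/2-\dot V=(2y+u)^2/2$. Two copies coupled with $a_{12}=a_{21}=1$ have $\alpha_id_i=1/2$ and admit the constant solution $y_1=1$, $y_2=-1$.

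### 3.2 Synchronization with a reference signal

Now let a signal $\bar y$ be prescribed. As in [PM], every agent must be able to generate it.

**Assumption 1.** Each agent $i$ has a solution $(\bar x_i,\bar u_i,\bar y)$ defined on $[0,\infty)$.

The protocol is

$$u_i=\bar u_i+b_i(\bar y-y_i)+\sum_ja_{ij}(y_j-y_i),\qquad b_i\ge0.\tag{6}$$

Call node $i$ *informed* if $b_i>0$.

**Theorem 2.** *Let Assumption 1 hold, and let agent $i$ be incrementally IFP($\alpha_i$) with storage function $V_i\ge0$. Suppose that every node is informed or can be reached in $\mathcal G[A]$ from an informed node, and that*

$$\alpha_i(d_i+b_i)<1/2\qquad\text{for all } i.\tag{7}$$

1. *For every solution of (2), (6) defined on $[0,\infty)$, the functions $y_i-\bar y$ and $u_i-\bar u_i$ belong to $L_2[0,\infty)$.*
2. *Suppose also that each $V_i$ is radially unbounded, each $f_i$ is globally Lipschitz and each $h_i$ is linear. Then every solution extends to $[0,\infty)$, the deviations $x_i-\bar x_i$ are bounded, and $y_i(t)-\bar y(t)\to0$.*

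This contains Theorem 10 of [PM]. That theorem assumes a strongly connected graph with an informed node, the inequalities $\alpha_i(d_i+2b_i)<1/2$ and, in its second part, $C^1$ maps $f_i$ with bounded Jacobians.

## 4. An Application to Vehicle Platooning

The weaker hypotheses of Theorem 2 carry over to the cruise controller of Barooah et al. (2009), in the form examined in [PM]. A leader at position $q_0$ moves with constant speed $v_0$. Follower $i=1,\dots,N$ has position $q_i$ and desired gap $s_i$, and obeys

$$\tau_i\dddot q_i+\ddot q_i=\mu_i(v_0-\dot q_i)+\eta_i(q_{i-1}-q_i-s_i)+\nu_i(q_{i+1}-q_i+s_{i+1}).\tag{8}$$

For $i=N$ the last term is absent, and we put $\nu_N=0$.

**Corollary 1.** *Suppose that, for all $i$, one has $\tau_i,\mu_i,\eta_i>0$, $\nu_i\ge0$, $\mu_i\tau_i\le1/2$ and $\eta_i+\nu_i<\mu_i^2/2$. Then $q_{i-1}(t)-q_i(t)\to s_i$ and $\dot q_i(t)\to v_0$.*

Theorem 17 of [PM] requires $2\eta_1+\nu_1<\mu_1^2/2$ for the first follower, and positive gains $\nu_1,\dots,\nu_{N-1}$.

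## 5. Conclusions and Future Work

On a strongly connected graph, the weak coupling criterion for IFP agents follows from one quadratic identity and the fact that an average does not exceed a maximum. The same estimate covers reference tracking for incrementally IFP agents. Unlike the proof in [PM], the argument produces no function that decreases along solutions, and its constants are not optimized. It uses constant gains, and we leave open whether it can be adapted to time-varying graphs.

## References

Barooah, P., Mehta, P., and Hespanha, J. (2009). Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. *IEEE Trans. Autom. Control*, 54(9), 2100–2113.

Desoer, C. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

Farkas, B. and Wegner, S.-A. (2016). Variations on Barbălat's lemma. *Amer. Math. Monthly*, 123(8). arXiv:1411.1611.

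Fullmer, D. and Morse, A.S. (2018). A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Trans. Autom. Control*, 63(9).

Hatanaka, T., Chopra, N., Fujita, M., and Spong, M. (2015). *Passivity-Based Control and Estimation in Networked Robotics*. Springer.

Lee, D. and Spong, M. (2006). Agreement with non-uniform information delays. In *Proc. American Control Conference*.

Li, M., Lestas, I., and Qiu, L. (2021). Parallel feedforward compensation for output synchronization: fully distributed control and indefinite Laplacian. arXiv:2110.12787.

Li, M., Su, L., and Chesi, G. (2019). Consensus of heterogeneous multi-agent systems with diffusive couplings via passivity indices. *IEEE Control Systems Letters*, 3(2).

Olfati-Saber, R., Fax, J., and Murray, R. (2007). Consensus and cooperation in networked multi-agent systems. *Proc. IEEE*, 95(1), 215–233.

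Proskurnikov, A., Calafiore, G., and Cao, M. (2020). Recurrent averaging inequalities in multi-agent control and social dynamics modeling. *Annual Reviews in Control*, 49. arXiv:1910.14465.

[PM] Proskurnikov, A. and Mazo Jr., M. (2017). Simple synchronization protocols for heterogeneous networks: beyond passivity (extended version). arXiv:1703.02937.

Qu, Z. and Simaan, M. (2014). Modularized design for cooperative control and plug-and-play operation of networked heterogeneous systems. *Automatica*, 50(9).

Su, Y., Khong, S.Z., and Su, L. (2026). Consensus in plug-and-play heterogeneous dynamical networks: a passivity compensation approach. arXiv:2603.14516.

Tao, G. (1997). A simple alternative to the Barbălat lemma. *IEEE Trans. Autom. Control*, 42(5), 698.

Yue, F.-Y. and Zelazo, D. (2025). A passivity analysis for nonlinear consensus on digraphs. arXiv:2508.21428.

## Appendix A. Technical Proofs

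Sections A.1–A.3 contain the whole proof of Theorem 1. Beyond calculus, they use only the continuation theorem: a bounded maximal solution of $\dot x=F(x)$, with $F$ continuous on $\mathbb R^n$, exists for all $t\ge0$.

### A.1 The averaging lemma

**Lemma 1.** *Let $\mathcal G[A]$ be strongly connected and let (4) hold. Suppose that signals $y_i,u_i$ on $[0,T_*)$, where $T_*\le\infty$, satisfy (3), and that functions $E_i\ge0$ satisfy*

$$E_i(T)-E_i(0)\le\int_0^T\big(y_i^\top u_i+\alpha_i|u_i|^2\big)\,dt,\qquad 0\le T<T_*.\tag{A.1}$$

*Then every $E_i$ is bounded and every $y_i-y_j$ belongs to $L_2[0,T_*)$.*

**Proof.** Increasing $\alpha_i$ preserves (A.1), so we may assume $\alpha_i>0$ while keeping (4). By (5),

$$\hat y_i:=y_i+2\alpha_iu_i=\sum_jw_{ij}y_j,$$

where $W=(w_{ij})$ is the stochastic matrix with $w_{ii}=1-2\alpha_id_i>0$ and $w_{ij}=2\alpha_ia_{ij}$ for $j\ne i$. Put $\sigma_i=\sum_jw_{ij}|y_j-\hat y_i|^2$. Then

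$$4\alpha_i\big(y_i^\top u_i+\alpha_i|u_i|^2\big)+\sigma_i=\sum_jw_{ij}|y_j|^2-|y_i|^2,\tag{A.2}$$

because the first term on the left is $|\hat y_i|^2-|y_i|^2$ and the second is $\sum_jw_{ij}|y_j|^2-|\hat y_i|^2$.

Fix $T<T_*$ and set

$$z_i=\int_0^T|y_i|^2dt,\qquad e_i=4\alpha_iE_i(T)+\int_0^T\sigma_i\,dt\ \ge0,\qquad c=\max_i4\alpha_iE_i(0).$$

Integrating (A.2) and using (A.1), we get

$$e\le Wz-z+c\mathbf 1.\tag{A.3}$$

Multiply (A.3) by $S=I+W+\dots+W^{N-1}$. The sum telescopes:

$$Se\le W^Nz-z+Nc\mathbf 1.$$

Every node is reached from every other in at most $N-1$ steps, so the smallest entry $\delta$ of $S$ is positive. Choose $r$ with $z_r$ maximal. Since $W^N$ is stochastic, $(W^Nz)_r\le z_r$, and row $r$ gives

$$\delta\,(e_1+\dots+e_N)\le Nc.\tag{A.4}$$

Neither $\delta$ nor $c$ depends on $T$. Hence each $E_i$ is bounded, and $y_j-\hat y_i\in L_2[0,T_*)$ whenever $w_{ij}>0$. This includes $j=i$, so $y_j-y_i\in L_2[0,T_*)$ whenever $a_{ij}>0$. Adding these differences along a walk gives the claim for every pair $i,j$. ∎

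### A.2 Proof of Proposition 1

Let $K$ be a Lipschitz constant of $\xi$. The locally Lipschitz function $|\xi|^3$ satisfies $\big|\frac{d}{dt}|\xi|^3\big|\le3K|\xi|^2$ almost everywhere. Its derivative is therefore integrable, so it has a limit at infinity. The limit is zero because $\xi\in L_2$. ∎

### A.3 Proof of Theorem 1

Lemma 1 applies to any solution, with $E_i(t)=V_i(x_i(t))$. For $T_*=\infty$ this is statement 1.

For statement 2, take a maximal solution. The functions $V_i(x_i(t))$ are bounded by Lemma 1, so the states are bounded by radial unboundedness. The closed-loop vector field is continuous. Thus the solution exists on $[0,\infty)$, and $\dot x_i$ and $\dot y_i=h_i'(x_i)\dot x_i$ are bounded. Proposition 1, applied to $y_i-y_j$, completes the proof. ∎

**Remark 3.** In Lemma 1 it suffices that the signals be measurable and the integrands in (A.1) be locally integrable. Indeed, (A.2) then gives (A.3) at each instant $t$, with $z_i=|y_i(t)|^2$, $e_i=\sigma_i(t)$ and a locally integrable $c=c(t)$. By (A.4), each $\sigma_i$ is locally integrable, and so is $|u_i|^2\le\sigma_i/(4\alpha_i^2w_{ii})$. Hence (A.2) can be integrated over $[0,T]$. Its right-hand sides form a vector in the range of $W-I$, so their integral is $Wz-z$ for some $z\in\mathbb R^N$. The proof goes through with this $z$.

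### A.4 Proof of Theorem 2

Put $\tilde x_i=x_i-\bar x_i$, $\tilde u_i=u_i-\bar u_i$, $\tilde y_i=y_i-\bar y$ and $E_i=V_i(\tilde x_i)$. Add a node $0$ with

$$\tilde y_0=0,\qquad E_0=0,\qquad\alpha_0=0,\qquad a_{00}=0,\qquad a_{i0}=b_i,\qquad a_{0i}=1\quad(i\ge1).$$

The enlarged graph is strongly connected, since node $0$ reaches every node and receives an arc from each of them. By (7), it satisfies (4). For $i\ge1$, protocol (6) reads

$$\tilde u_i=\sum_{j=0}^Na_{ij}(\tilde y_j-\tilde y_i),$$

and we define $\tilde u_0$ by the same formula. For these signals, (A.1) is the incremental IFP property when $i\ge1$, and it reads $0\le0$ when $i=0$. By Lemma 1, each $E_i$ is bounded and $\tilde y_i=\tilde y_i-\tilde y_0\in L_2$. Hence also $\tilde u_i\in L_2$, which proves statement 1.

Under the hypotheses of statement 2, $\tilde y_i$ and $\tilde u_i$ are linear functions of $\tilde x=(\tilde x_1,\dots,\tilde x_N)$, and

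$$\dot{\tilde x}_i=f_i(\bar x_i+\tilde x_i,\bar u_i+\tilde u_i)-f_i(\bar x_i,\bar u_i).$$

The right-hand side is measurable in $t$, vanishes at $\tilde x=0$, and is globally Lipschitz in $\tilde x$, uniformly in $t$. So solutions exist on $[0,\infty)$. As the $E_i$ are bounded and the $V_i$ are radially unbounded, $\tilde x$ is bounded, and therefore so is $\dot{\tilde x}$. Thus $\tilde y_i$ is Lipschitz, and Proposition 1 gives $\tilde y_i(t)\to0$. ∎

### A.5 Proof of Corollary 1

Let $y_i=q_i+s_1+\dots+s_i-q_0$ and $y_0=0$. Then (8) becomes

$$\tau_i\dddot y_i+\ddot y_i+\mu_i\dot y_i=u_i,\qquad u_i=\eta_i(y_{i-1}-y_i)+\nu_i(y_{i+1}-y_i).$$

This is protocol (6) with zero reference solutions, $b_1=\eta_1$ and $b_i=0$ for $i>1$. Node $1$ reaches all other nodes, and $d_i+b_i=\eta_i+\nu_i$.

Drop the index $i$, put $\theta=\mu\tau\in(0,1/2]$, and define $V$ by

$$2\mu^2V=\mu(\tau\ddot y+\dot y+\mu y)^2+\tau(2-\theta)\ddot y^2+2\theta\,\dot y\ddot y+\mu(1-\theta)\dot y^2.$$

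The last three terms are a quadratic form in $(\dot y,\ddot y)$ with positive diagonal and determinant $\theta(2-4\theta+\theta^2)>0$. So $V$ is positive definite in the state $(y,\dot y,\ddot y)$. Differentiation gives

$$\mu^2(yu-\dot V)+u^2=\tau^2\dddot y^{\,2}+(1-2\theta)\ddot y^2\ge0.$$

Each agent is thus IFP($1/\mu_i^2$) and, being linear, incrementally so. Condition (7) holds by assumption.

By Theorem 2, $y_i(t)\to0$ and $|\ddot y_i|\le K$ for some $K$. Taylor's formula gives $|\dot y_i(t)|\le|y_i(t+\varepsilon)-y_i(t)|/\varepsilon+K\varepsilon/2$ for every $\varepsilon>0$, whence $\dot y_i(t)\to0$. Since $q_{i-1}-q_i-s_i=y_{i-1}-y_i$ and $\dot q_i-v_0=\dot y_i$, the corollary follows. ∎
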